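# Survival Instinct in Offline Reinforcement Learning without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Li, Misra, Kolobov and Cheng on the survival instinct of offline reinforcement learning (RL). The theorem says that a sufficiently pessimistic algorithm, given positively biased data, finds a safe and near-optimal policy even when its reward labels are wrong. The original proof relaxes a constrained Markov decision process, invokes strong duality, and bounds the optimal Lagrange multiplier. We replace these steps by one comparison of two policies under an explicit penalty. The argument takes a few lines and relies on no outside result. It also removes a continuity assumption and one term of the error bound, at the same level of pessimism. A three-state example shows that the resulting bound is asymptotically tight.

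## 1 Introduction

An offline RL algorithm can learn a task from data whose rewards say nothing about that task. This was observed by Shin et al. [1] and by Li et al. [2], who also explained it. Pessimism makes the learned policy stay within the data support, a tendency they call the *survival instinct*. If the policies that stay there are good, the learned policy is good too.

The formal statement is Theorem 2 of [2]. To our knowledge, its only proof is the original one, which studies a constrained Markov decision process (CMDP) that forbids leaving the support. This CMDP has no strictly feasible policy, so the proof relaxes the constraint by $\delta$ and obtains a saddle point of the relaxed problem from strong duality. A separate lemma bounds the optimal multiplier. The learned policy is then compared with the relaxed optimum, and the relaxed optimum with the original one. The last comparison costs a sensitivity term $\kappa(\delta)$, which is assumed to vanish as $\delta\to0$.

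In this work, we show that the relaxed problem, the saddle point and the multiplier are all unnecessary. We fix a penalty for leaving the support and compare the learned policy directly with the best policy that never leaves. Such comparisons are classical in penalty methods [3, 4], and related estimates appear in constrained learning [5, 6, 7]. Our contribution is to show that this one comparison gives the entire theorem. Appendix B discusses the earlier work further.

The shorter proof has two consequences. First, the error $\delta+\kappa(\delta)+o(1)$ improves to $\max\{\delta,o(1)\}$, and no continuity of $\kappa$ is needed. Second, the finite-horizon theorem follows from the same lines, without a separate regularity analysis.

## 2 Background

We use the setting of [2]. The learner receives tuples $(s,a,\tilde r(s,a),s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. The data reward $\tilde r$ belongs to a class $\tilde{\mathcal R}$ and need not equal the true reward $r$. We write $\tilde{\mathcal D}$ for the dataset.

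**Notation.** The task is a Markov decision process $(\mathcal S,\mathcal A,r,P,\gamma)$ with rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $d_0$. The spaces need not be finite, and all sets and maps are taken to be measurable. For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$ and a bounded function $f$, let

$$
V_f^\pi=\mathbb E_{\pi}\Big[\sum_{t=0}^\infty\gamma^t f(s_t,a_t)\Big],\qquad s_0\sim d_0 .
$$

This is linear in $f$. The occupancy measure $d^\pi$ is defined by $\mathbb E_{d^\pi}[f]=(1-\gamma)V_f^\pi$, and $\pi^*$ is an optimal policy for $r$. We call $\pi$ *covered* if $\sup_{s,a}d^\pi(s,a)/\mu(s,a)<\infty$.

The cost of leaving the support is $c_\mu(s,a)=\mathbf 1[(s,a)\notin\operatorname{supp}(\mu)]$. For a state, $s\notin\operatorname{supp}(\mu)$ means that $c_\mu(s,a)=1$ for every action $a$.

## 3 Why One Penalty is Enough

We first describe the result informally. Appendix C contains the formal statement and the complete proof.

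**Theorem 1 (Informal).** *Suppose the data are positively biased, and leaving their support can gain at most $K$ in data return. If the algorithm is pessimistic enough to guard against rewards as low as $-(K/\delta+2)$ outside the support, then its discounted probability of leaving is at most $\iota=\max\{\delta,o(1)\}$. Its regret under the true reward is at most $\epsilon+O(\iota)$, where $1/\epsilon$ measures the bias.*

### 3.1 Intuitions for the Bound

Consider an agent that can take a shortcut. The shortcut gains $K$ in data return and costs an expected discounted time $C$ outside the support. An agent that fears a reward of $-R$ outside the support will consider the shortcut only if $RC$ is at most about $K$. We should therefore expect a violation of about $K/R$, however the optimal return varies near zero violation. Appendix C.6 makes this example precise.

### 3.2 Survival Instinct

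**Proof Sketch.** Let $G$ be the gain in data return of the learned policy over the best policy that stays in the support, and let $C$ be its discounted time outside. The reward $\tilde r-(K/\delta+1)c_\mu$ agrees with the data. By the pessimism hypothesis, the learned policy has regret at most some $e=o(1)$ under this reward, which reads

$$
(K/\delta+1)\,C\le G+e .
$$

Since $C\ge0$, we get $G\ge-e$. Since $G\le K$, we get $C\le\max\{\delta,e\}$. Positive bias turns these two bounds into the performance guarantee. Safety follows because a trajectory that first leaves at time $T$ pays a cost of at least $\gamma^T$.

### 3.3 Summary: An Explicit Rate in the Degree of Pessimism

Bounded rewards always allow $K=2/(1-\gamma)$. Taking $\delta=K/(R-2)$ in the formal theorem gives a rate that does not involve the sensitivity function.

**Corollary 1.** *Under items 1–3 of Assumption 1 below, every $R$-admissible algorithm with $R>2$ satisfies both guarantees of Theorem 2 with*

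$$
\iota=\max\Big\{\frac{2}{(1-\gamma)(R-2)},\;o(1)\Big\}.
$$

## 4 Concluding Remarks

The survival instinct follows from three facts: value is linear in the reward, the comparator pays no penalty, and the gain from leaving the support is bounded. The CMDP remains a useful description of what a pessimistic algorithm learns, but its dual is not needed to prove that description correct.

## A Limitations

Admissibility and positive data bias are hypotheses of the theorem, here as in [2]. Verifying them for particular algorithms and datasets is a separate matter, which [2] treats and we do not revisit. Our tightness example concerns the worst case, and a fixed problem may admit a better rate.

## B Related Work

**Offline RL with wrong rewards.** The theorem, the definitions in Appendix C.1, and the idea of applying admissibility to a penalized reward are due to Li et al. [2]. Their penalty is an optimal multiplier plus one, a device that also appears in [8]. Ours is an explicit number, and its analysis uses no optimality property of a multiplier.

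**Penalty methods.** Testing a penalized optimum against a feasible point is a standard argument in optimization [3, 4]. Agarwal et al. [5] obtain a constraint violation of order "objective range plus error, divided by the multiplier bound" in fair classification. Le et al. [6] and Hong et al. [7] obtain guarantees of this kind in constrained offline RL, and one of the results in [7] does not require strict feasibility. These are the closest precedents we know for our Proposition 1. They analyze approximate saddle points computed by primal-dual algorithms that are given the constraint. Here the learner is given no constraint, and the penalty exists only in the analysis.

**Safety and exit times.** Wagener et al. [9] reduce safe RL to a penalized unconstrained problem and relate discounted chance constraints to cumulative costs. The proof in [2] cites one of their lemmas for its safety bound. We argue directly with the discounted exit time, a quantity used in the analysis of MOReL [10].

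## C Technical Details of Section 3

We recall the definitions in C.1, state the theorem in C.2, and prove it in C.3 and C.4. The last two subsections are complements that the proof does not use.

### C.1 Definitions

**Definition 1 (Constrained MDP).** The problem $\mathcal C_\mu(\tilde r)$ is to maximize $V_{\tilde r}^\pi$ subject to $V_{c_\mu}^\pi\le0$. Let $\pi^\dagger$ be its solution. For $\eta\ge0$, its approximate solutions and its sensitivity are

$$
\Pi^\dagger(\eta)=\big\{\pi:\ V_{\tilde r}^{\pi^\dagger}-V_{\tilde r}^{\pi}\le\eta,\ \ V_{c_\mu}^\pi\le\eta\big\},
\qquad
\kappa(\eta)=\sup_{\pi\in\Pi^\dagger(\eta)}V_{\tilde r}^{\pi}-V_{\tilde r}^{\pi^\dagger}.
$$

Since $\pi^\dagger\in\Pi^\dagger(\eta)$, we have $\kappa(\eta)\ge0$.

**Definition 2 (Admissibility).** Let $\mathcal R_R(\tilde r)$ be the set of rewards $\bar r:\mathcal S\times\mathcal A\to[-R,1]$ that equal $\tilde r$ on $\operatorname{supp}(\mu)$. An algorithm is *$R$-admissible* with respect to $\tilde{\mathcal R}$ if, for each $\tilde r\in\tilde{\mathcal R}$, its output $\hat\pi$ on $\tilde{\mathcal D}$ satisfies with high probability

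$$
V_{\bar r}^{\pi}-V_{\bar r}^{\hat\pi}\le\mathcal E(\pi,\mu)
\qquad\text{for all }\pi\text{ and all }\bar r\in\mathcal R_R(\tilde r). \tag{1}
$$

For every covered $\pi$, the bound $\mathcal E(\pi,\mu)$ must be $o(1)$ as the dataset grows. We may take $\mathcal E\ge0$ by passing to its positive part.

**Definition 3 (Positive Data Bias).** The distribution $\mu$ is *$\frac1\epsilon$-positively biased* with respect to $\tilde{\mathcal R}$ if there is a constant $B$ such that

$$
V_r^{\pi^*}-V_r^\pi\le\epsilon+B\eta
\qquad\text{for all }\tilde r\in\tilde{\mathcal R},\ \eta\ge0,\ \pi\in\Pi^\dagger(\eta).
$$

In [2] the last term is written $O(\eta)$.

### C.2 Formal Statement of the Main Theorem

**Assumption 1 (Data Assumption).**

1. Every $\tilde r\in\tilde{\mathcal R}$ takes values in $[-1,1]$.
2. The distribution $\mu$ satisfies Definition 3 with constants $\epsilon$ and $B$.
3. For every $\tilde r\in\tilde{\mathcal R}$, the problem $\mathcal C_\mu(\tilde r)$ is feasible and its solution $\pi^\dagger$ is covered.
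4. For every $\tilde r\in\tilde{\mathcal R}$, the function $\kappa$ is bounded by $K<\infty$.

This is the data assumption of [2] without the requirement $\lim_{\eta\to0^+}\kappa(\eta)=0$.

**Theorem 2 (Main Result).** *Let Assumption 1 hold, let $\delta>0$, and let the algorithm be $(K/\delta+2)$-admissible with respect to $\tilde{\mathcal R}$. For any $\tilde r\in\tilde{\mathcal R}$, put $e=\mathcal E(\pi^\dagger,\mu)=o(1)$ and $\iota=\max\{\delta,e\}$. On the event (1), and hence with high probability, the learned policy satisfies*

$$
V_r^{\pi^*}-V_r^{\hat\pi}\le\epsilon+B\iota \tag{2}
$$

*and*

$$
(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\mathrm{Prob}\big(\exists\tau\in[0,t],\ s_\tau\notin\operatorname{supp}(\mu)\,\big|\,\hat\pi\big)\le\iota. \tag{3}
$$

Theorem 2 of [2] asserts the same bounds with $\delta+\kappa(\delta)+o(1)$ in place of $\iota$. It follows at once, because $\max\{\delta,e\}\le\delta+\kappa(\delta)+e$.

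### C.3 Survival Instinct

**Proposition 1.** *In the setting of Theorem 2, on the event (1),*

$$
V_{\tilde r}^{\pi^\dagger}-V_{\tilde r}^{\hat\pi}\le e
\qquad\text{and}\qquad
V_{c_\mu}^{\hat\pi}\le\max\{\delta,e\}.
$$

*Proof.* Put $G=V_{\tilde r}^{\hat\pi}-V_{\tilde r}^{\pi^\dagger}$ and $C=V_{c_\mu}^{\hat\pi}\ge0$. We have $G\le K$, since either $G\le0$, or $\hat\pi\in\Pi^\dagger(C)$ and so $G\le\kappa(C)$.

The reward $\bar r=\tilde r-(K/\delta+1)c_\mu$ equals $\tilde r$ on the support and takes values in $[-K/\delta-2,\,1]$. Apply (1) to $\bar r$ and $\pi^\dagger$. As $V_{c_\mu}^{\pi^\dagger}=0$, this gives

$$
(K/\delta+1)\,C\le G+e. \tag{4}
$$

The left side is nonnegative, so $-G\le e$. If $C>\delta$, the left side is at least $K+C$ and the right side is at most $K+e$, so $C\le e$. ∎

### C.4 Proof of Theorem 2

By Proposition 1, $\hat\pi\in\Pi^\dagger(\iota)$, so Definition 3 gives (2).

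Let $T$ be the first time at which $s_T\notin\operatorname{supp}(\mu)$. If there is none, set $T=\infty$ and $\gamma^T=0$. On every trajectory,

$$
(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\mathbf 1[T\le t]\;=\;\gamma^T\;\le\;\sum_{t=0}^\infty\gamma^t c_\mu(s_t,a_t).
$$

Taking expectations under $\hat\pi$ bounds the left side of (3) by $V_{c_\mu}^{\hat\pi}\le\iota$. ∎

### C.5 When the Sensitivity is Bounded at Only One Point

Li et al. describe $K$ as an upper bound on the function $\kappa$, as in Assumption 1. Their argument uses this bound only at the chosen $\delta$. Our conclusion also holds under that weaker hypothesis, by the standard mixing of occupancy measures [11], which we include in the proof.

**Proposition 2.** *Proposition 1 and Theorem 2 remain true if item 4 of Assumption 1 is replaced by $\kappa(\delta)\le K$ for the given $\delta$.*

*Proof.* The derivation of (4) is unchanged. It suffices to show that $C>\delta$ implies $G\le(K/\delta)C$, because (4) then gives $C\le e$. We may assume $G>0$.

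Let $\theta=\delta/C\in(0,1)$. Let $\hat\nu$ and $\nu^\dagger$ be the state marginals of $d^{\hat\pi}$ and $d^{\pi^\dagger}$, and put $\nu=\theta\hat\nu+(1-\theta)\nu^\dagger$. Let $w:\mathcal S\to[0,1]$ be the density of $\theta\hat\nu$ with respect to $\nu$. The policy $\pi=w\hat\pi+(1-w)\pi^\dagger$ satisfies

$$
\nu(ds)\,\pi(da|s)=\theta\, d^{\hat\pi}(ds,da)+(1-\theta)\,d^{\pi^\dagger}(ds,da).
$$

Write $P_\pi$ for the state transition kernel of $\pi$. Averaging the identity $\hat\nu=(1-\gamma)d_0+\gamma\hat\nu P_{\hat\pi}$ with its counterpart for $\pi^\dagger$ gives $\nu=(1-\gamma)d_0+\gamma\nu P_\pi$. Iterating yields $\nu=(1-\gamma)\sum_t\gamma^t d_0P_\pi^t$, and therefore $d^\pi=\theta d^{\hat\pi}+(1-\theta)d^{\pi^\dagger}$.

Thus $\pi$ has cost $\theta C=\delta$ and gain $\theta G>0$ over $\pi^\dagger$. It lies in $\Pi^\dagger(\delta)$, so $\theta G\le\kappa(\delta)\le K$, as required. ∎

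### C.6 Tightness

**Proposition 3.** *For every $\delta>0$, there are a problem and an algorithm satisfying the hypotheses of Theorem 2 with $K=B=1$ and $\epsilon=e=0$, for which the left sides of (2) and (3) both equal $\delta/(1+2\delta)$.*

*Proof.* Let $\gamma=1/2$, $R=1/\delta+2$ and $p=2/R$. There are three states $u,x,g$ and two actions, *safe* and *risky*. The agent starts at $u$. The risky action at $u$ leads to $x$ with probability $p$, and every other transition leads to $g$. Let $\mu$ be uniform on $\{u,g\}\times\mathcal A$ and let $r=1-c_\mu$. Let $\tilde{\mathcal R}=\{\tilde r\}$, where $\tilde r$ is $1$ at $(u,\text{risky})$ and $0$ elsewhere.

A policy that takes the risky action at $u$ with probability $q$ has

$$
V_{\tilde r}^\pi=q,\qquad V_{c_\mu}^\pi=q/R,\qquad V_r^{\pi^*}-V_r^\pi=q/R .
$$

The feasible policies and the covered policies are both exactly those with $q=0$. Hence Assumption 1 holds with $K=B=1$ and $\epsilon=0$.

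Under any $\bar r\in\mathcal R_R(\tilde r)$, a covered policy has value $0$, while a policy with $q=1$ has value at least $1-\gamma pR=0$. An algorithm that returns $q=1$ is therefore $R$-admissible on this problem with $e=0$. Both left sides equal $\gamma p=1/R=\delta/(1+2\delta)$. ∎

Letting $\delta\to0$ shows that the coefficient of $\delta$ in Theorem 2 cannot be reduced. In this example $\kappa(\delta)=1$, so the safety bound of [2] exceeds $1$, whereas ours is $\delta$.

## D Finite-Horizon Version

**Notation.** The horizon is $H$, and the state includes the time step. Values are $V_f^\pi=\mathbb E_\pi[\sum_{t=0}^{H-1}f(s_t,a_t)]$, and $d^\pi$ is the average of the $H$ state-action distributions. Definitions 1–3 and Assumption 1 are read with these conventions. The choice $K=2H$ is always valid.

**Theorem 3 (Main Result, Finite Horizon).** *Under the hypotheses of Theorem 2, with high probability, (2) holds and*

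$$
\mathrm{Prob}\big(\exists\tau\in[0,H-1],\ s_\tau\notin\operatorname{supp}(\mu)\,\big|\,\hat\pi\big)\le\iota .
$$

*Proof.* The proof of Proposition 1 does not use discounting, so again $\hat\pi\in\Pi^\dagger(\iota)$, which gives (2). For safety, take expectations in $\mathbf 1[T<H]\le\sum_{t=0}^{H-1}c_\mu(s_t,a_t)$. ∎

**Remark.** To verify continuity of $\kappa$ in this setting, Appendix E of [2] states the estimate $\kappa(\delta)\le(2H+1)\delta$. This estimate can fail when transitions are random. In the example of Appendix C.6 with $H=2$, no discount and $p<1/5$, the risky policy has cost $p$ and gain $1$, so $\kappa(p)=1>5p$. Theorem 3 establishes the finite-horizon guarantee of [2] without that estimate.
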